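# Limits of Local Measure and Conquer for the Exact Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Exact Satisfiability problem, XSAT, asks for an assignment that makes exactly one literal true in every clause. Branching algorithms for it have been improved repeatedly, most recently to $O(1.1674^n)$ with a nonstandard measure. We prove that this method has an absolute limit.

We consider analyses in which every rule rewrites a neighbourhood of bounded radius and has a fixed branching vector, with entries bounded away from zero. Degrees must stay bounded, and the number of places where a rule applies must be at least proportional to the number of heavy variables. No such analysis gives a bound below $1.005^n$ for XSAT, or below $2^{(1-O(\log^2k/k))n}$ for $k$-SAT. This holds unconditionally, for every radius and every measure, even if the rules introduce new variables and arbitrary constraints. The proof rests on a query lower bound for sparse linear systems, which also answers two questions of Balliu et al. on distributed algorithms with advice.

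## 1 Introduction

XSAT is the variant of satisfiability in which each clause must contain exactly one true literal. For formulas with $n$ variables, Monien, Speckenmeyer and Vornberger [19] solved it in $O(1.1844^n)$ time. The base was lowered to $1.1749$ by Byskov, Madsen and Skjernaa [7], to $1.1730$ by Dahllöf [9], and to $1.1674$ by Hoi [17].

Hoi's algorithm branches and simplifies until no variable is *heavy*, that is, occurs three or more times. What remains is a matching problem. The improvement comes from measure and conquer [11]: the weight of a variable depends on its surroundings. Hoi ends by asking whether another measure can lower the bound again.

We ask how far this process can go. The question has become sharper since the subexponential algorithms for #$k$-SAT announced in October 2026 (see Gaspers [14]). From them, Chen, Jiang and Zhu [8] derive a $2^{o(n)}$ algorithm for XSAT. One might therefore hope that larger rules and finer measures also bring the base of a branching algorithm arbitrarily close to 1.

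We show that they do not. We formalise an algorithm and its analysis as a *scheme* (Definition 5). Its rules have bounded radius and fixed branching vectors, and they apply at a number of places at least proportional to the number of heavy variables. The measure is arbitrary, the rules may add variables and constraints of any kind, and formulas without heavy variables are solved at no cost. Our results use no complexity assumption.

- **XSAT (Theorem 2).** Every scheme that keeps degrees bounded has base greater than $1.005$. Unbounded degrees are allowed if the scheme stays within XSAT, each step adds boundedly many variables, and assigning a variable never raises the measure.
- **$k$-SAT (Theorem 3).** Every scheme that keeps degrees bounded has base greater than $1.02$ for 3-SAT and at least $2^{1-O(\log^2k/k)}$ for $k$-SAT. So both the Exponential Time Hypothesis (ETH) and its strong form are true for these schemes.
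- **Local advice (Theorem 4).** For every $\beta$, some locally checkable problem cannot be solved in constantly many rounds with $\beta$ advice bits per node. Balliu et al. [3] proved this under ETH and asked for an unconditional proof. We also prove their conjecture that advice for 3-colouring cannot be arbitrarily sparse.

Earlier lower bounds concern particular algorithms [11, 15, 24] or fixed kinds of inference, such as tree-like resolution [23] and myopic DPLL [1]. They do not allow arbitrary rewriting with new variables. The general barriers of [10, 22] are conditional. The closest result in spirit is the limit on gate elimination in circuit complexity [16].

We turn a scheme into a local randomised algorithm for sparse linear systems over $\mathbb F_2$. Such systems are also the hard instances of [1]. Local algorithms are known to fail on related random problems with high probability [13, 25]. We need more: an exponentially small success probability whose rate does not depend on the radius. Theorem 1 gives this for every algorithm that accesses the matrix through at most $\frac12\log_2n$ permutation queries.

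The counting in its proof is related to the entropy formulas of [2, 6]. Conditioning on past matrix–vector products is familiar from [4], and a barrier at intermediate knowledge is familiar from [12].

## 2 Preliminaries

### 2.1 Branching factor and vector

Suppose a step replaces a formula by $s$ children and lowers a measure $\mu\ge0$ by at least $t_1,\dots,t_s$ in them. The *branching vector* $(t_1,\dots,t_s)$ has *branching factor* at most $c$ if $\sum_jc^{-t_j}\le1$. If this holds for all steps, the search tree has at most $c^\mu$ leaves.

The same inequality lets us pick a random child so that child $j$ has probability at least $c^{-t_j}$. A given leaf is then reached with probability at least $c^{-\mu}$ [18, 22]. We will use branching vectors in this way.

We write $H(p)=-p\ln p-(1-p)\ln(1-p)$.

### 2.2 Definitions

**Definition 1.** A *constraint* is a nonempty tuple of Boolean variables, together with a set of allowed values and an optional tag. A *formula* is a finite set of variables with a finite multiset of constraints. An *XSAT clause* is the constraint that exactly one entry in a list of literals is true; the list may have repetitions.

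Variables that share a constraint are *neighbours*, and distances refer to this relation. A variable is *light* if it occurs at most twice and only in XSAT clauses. Otherwise it is *heavy*.

**Definition 2.** The *ball* of radius $r\ge1$ at $v$ is a formula rooted at $v$. It consists of the variables within distance $r$ of $v$ and the constraints that use only those variables. The variables at distance exactly $r$ are *outer*, and the others are *inner*.

Every constraint containing an inner variable belongs to the ball.

**Definition 3.** A *rule* of radius $r$ consists of a ball $B$ of radius $r$, called its *pattern*, and formulas $B_1,\dots,B_s$ with $s\ge0$. Each $B_j$ contains the outer variables of $B$, and each model of $B_j$ agrees on them with some model of $B$.

The rule *applies* at $v$ if the ball at $v$ is isomorphic to $B$. The $j$th *child* is obtained by deleting the constraints and inner variables of that ball and inserting $B_j$. The variables of $B_j$ other than the outer ones are fresh.

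For each $j$ we fix a *lifting map* from assignments of $B_j$ to assignments of $B$. It preserves the outer values and sends models to models.

*Example 1.* Branching on a variable, branching on a subclause, linking two variables and resolution are all given by rules. So is a branching followed by simplifications within a bounded distance. A rule may also name any function of nearby variables by a new variable, or replace its pattern by any equivalent gadget.

Our hard formulas encode linear systems.

**Definition 4.** A *random $k$-system* consists of independent uniform permutations $\pi_1,\dots,\pi_k$ of $[n]$ and an independent uniform vector $b\in\mathbb F_2^n$. Its equations are
$$x_{\pi_1(e)}+\dots+x_{\pi_k(e)}=b_e\qquad(e\in[n]).$$
We write this as $Ax=b$, where $A=P_1+\dots+P_k$ and $(P_iw)_e=w_{\pi_i(e)}$.

A *query algorithm* knows $b$ and has unlimited randomness and computing power. In one *query* it chooses $i$ and $w\in\mathbb F_2^n$ and asks for either $P_iw$ or $P_i^{\mathsf T}w$. It has no other access to the permutations.

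We use two encodings of a system by a formula with $\alpha n$ variables.

The *CNF encoding* has $\alpha=1$. It replaces each equation by the $2^{k-1}$ ordinary clauses that forbid the wrong parity. Each variable occurs $k2^{k-1}$ times, and an assignment decodes to itself.

The *XSAT encoding* has $k=3$ and $\alpha=4$. It has a variable $y_{e,z}$ for each equation $e$ and each $z\in\mathbb F_2^3$ with $z_1+z_2+z_3=b_e$. The four variables belonging to $e$ form a clause. For each $v\in[n]$, put $e_i=\pi_i^{-1}(v)$, with indices modulo 3. For $i=1,2,3$, add the clause that lists
$$\text{the two }y_{e_i,z}\text{ with }z_i=1\quad\text{and}\quad\text{the two }y_{e_{i+1},z}\text{ with }z_{i+1}=0 .$$
The result is *4-regular*: all literals are positive, every clause has four entries and every variable occurs four times. To decode, set $x_v=1$ exactly when some $y_{e_1,z}$ with $z_1=1$ is true.

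The clause of an equation selects one local solution $z$. The three clauses of $v$ say that the selections agree on $v$. So equation $e$ holds after decoding whenever the clauses of its variables, and of the equations containing them, are satisfied. Each clause is needed in this way by at most nine equations. Both encodings therefore have the following property.

**(E)** A solvable system has a satisfiable encoding. An assignment violating $m$ constraints decodes to a vector violating at most $9m$ equations.

### 2.3 Nonstandard measures

**Definition 5.** A *scheme* with *base* $c>1$ for a set $\mathcal I$ of input formulas consists of a class $\mathcal F\supseteq\mathcal I$, a measure $\mu:\mathcal F\to[0,\infty)$, constants $r\ge1$ and $\eta>0$, and a set of rules of radius $r$. Each rule has a branching vector with all $t_j\ge\eta$ and $\sum_jc^{-t_j}\le1$. We require the following.

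- **(S1)** For $\varphi\in\mathcal I$, the measure $\mu(\varphi)$ is at most the number of variables.
- **(S2)** Whenever a rule is applied to $\varphi\in\mathcal F$, the children $\varphi_j$ lie in $\mathcal F$ and satisfy $\mu(\varphi_j)\le\mu(\varphi)-t_j$. If $\varphi$ is satisfiable, so is some child.
- **(S3)** If $\varphi\in\mathcal F$ has $h$ heavy variables, then there are at least $\eta h$ variables at which a rule applies.

The scheme is *bounded* if, for some $\Delta$, no variable of a formula in $\mathcal F$ has more than $\Delta$ neighbours.

The scheme is *tame* if $\mathcal F$ consists of XSAT formulas and is closed under assigning a variable, assignments never raise $\mu$, and no rule raises the number of variables by more than a constant $\kappa$.

Here, assigning a variable removes it and deletes the literals it makes false. A clause that receives one true literal is replaced by unit clauses making its other literals false. An assignment that violates a clause is discarded.

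A scheme certifies a search tree with at most $c^n$ leaves on inputs with $n$ variables. Each leaf is rejected or has no heavy variable, and the latter kind is solved in polynomial time [19]. The measure need not be local, or even computable.

Condition (S3) is what a local case analysis provides. Suppose an algorithm has $m$ lines in order of priority, and some line applies at every heavy variable. Suppose also that the analysis of a line assumes only that no earlier line applies within distance $d$. Starting at a heavy variable, move to an earlier applicable line nearby for as long as there is one. Within distance $md$ we reach a line whose analysis is valid. After enlarging the radius, a rule thus applies at every heavy variable.

A simplification that deletes a variable or a clause without changing the measure can be given a positive decrease by adding a small multiple of these counts to $\mu$. On sparse inputs this changes the base arbitrarily little.

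*Example 2.* With this convention, and with the decreases claimed there, the analysis in [17] has the form of a tame scheme. It adds no variables. Assignments do not raise its weights, provided that the smaller weight is also given to variables in clauses with fewer than three literals. Its simplification rules remove such clauses anyway.

**Lemma 1.** *If the 4-regular formulas have a tame scheme with base $c$, then they have a bounded scheme with base $c'$ for every $c'>c$.*

*Proof.* Let $\nu$ count variables. For $\varepsilon>0$ put $\mu'=(1+\varepsilon\kappa/\eta)\mu+\varepsilon\nu$. Since $t_j\ge\eta$, each rule still lowers $\mu'$ by at least $t_j$ in its $j$th child. Choose $\Delta\ge12$ with $c^{-\varepsilon}+c^{-\varepsilon\Delta/2}\le1$.

Suppose a variable has more than $\Delta$ neighbours. One of its literals, $\ell$, shares clauses with more than $\Delta/2$ other variables. Branch into $\ell=0$ and $\ell=1$, and in the second branch also assign those variables their forced values. This creates no neighbours and lowers $\mu'$ by at least $\varepsilon$ and $\varepsilon\Delta/2$ respectively. Its branching factor is at most $c$.

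Restrict $\mathcal F$ to formulas in which every variable has at most $\Delta$ neighbours. These include the 4-regular formulas. Follow each application of an old rule by the branchings just described, until the bound $\Delta$ is restored. Only variables of the inserted formula can exceed the bound, and only they and their neighbours get assigned. The combined step is therefore a rule of radius $r+2$. It applies wherever the old rule did, its decreases are at least $\eta$, and its branching factor is at most $c$.

Dividing $\mu'$ by $1+\varepsilon+\varepsilon\kappa/\eta$ restores (S1) and gives base $c^{1+\varepsilon+\varepsilon\kappa/\eta}$. This is at most $c'$ for small $\varepsilon$. ∎

## 3 Algorithm

Fix one of the two encodings, a bounded scheme with base $c$ whose inputs include all the encoded formulas, and $\varepsilon\in(0,1/2)$. We build an algorithm that nearly solves the linear system. It applies many rules at once and follows a single random branch. For each pattern that has a rule with at least one child, we fix one such rule and use no other.

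Suppose we have a set of candidates, each in conflict with fewer than $D$ others. To *thin* the set, mark each candidate independently with probability $1/(2D)$, and keep the marked candidates that conflict with no other marked one. Each candidate survives with probability at least $1/(4D)$. Hence, with probability at least $1/(8D)$, at least a fraction $1/(8D)$ survives. We then call the thinning *successful*.

The following constants do not depend on $n$. Put
$$D=(\Delta+1)^{2r},\qquad T=\lfloor 8D\alpha/(\eta^2\varepsilon)\rfloor+1 .$$
By induction on the rounds, only finitely many balls of any given radius can arise within $T$ rounds of Line 2 below. So only finitely many rules are used. Choose $C\ge1$ so that every pattern used has at most $C$ constraints, and every formula produced has at most $Cn$ variables and at most $Cn$ occurrences of variables.

Put $L=\lceil36C^{T+1}/\varepsilon\rceil$. Let $D'$ be a constant exceeding the number of conflicts of any candidate in Line 4.

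**Algorithm:** SOLVE
**Input:** a $k$-system $Ax=b$
**Output:** a vector $x\in\mathbb F_2^n$

1. Let $\varphi_0$ be the encoding of the system. Choose $g^*\in\{0,\dots,T\}$ uniformly.
2. For $g=0,\dots,g^*-1$, do the following round. The candidates are the variables of $\varphi_g$ at which a rule applies, and two conflict if their distance is at most $2r$. Thin them with parameter $D$. Apply the rule at each survivor, choosing child $j$ independently with probability proportional to $c^{-t_j}$. Call the result $\varphi_{g+1}$.
3. Give the heavy variables of $\varphi_{g^*}$ independent uniform values. Set the light variables to 0.
4. The *defect* of an assignment is the sum, over the XSAT clauses, of $|\text{number of true entries}-1|$. Repeat the following $8LD'$ times. The candidates are the connected sets of at most $L$ light variables whose flipping lowers the defect, and two conflict if their distance is at most 1. Thin them with parameter $D'$ and flip all survivors.
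5. Undo the rounds of Line 2 in reverse order, applying the lifting maps to the assignment.
6. Decode the resulting assignment of $\varphi_0$ and return it.

The balls around the survivors in Line 2 are disjoint, so a rule applied in one does not change another. A round is thus a sequence of ordinary rule applications, and (S2) holds for each of them. Line 4 stands in for the matching algorithm.

## 4 Analysis of Algorithm

Sections 4.1 to 4.3 bound the success probability of SOLVE from below and show that it needs few queries. Section 4.4 bounds the success probability of every such algorithm from above. Section 4.5 compares the two bounds.

### 4.1 Line 2 of the algorithm

Call a formula *ready* if it is satisfiable and has at most $\varepsilon n$ heavy variables.

**Lemma 2.** *If the system is solvable, then $\varphi_{g^*}$ is ready with probability $\Omega(c^{-\alpha n})$.*

*Proof.* Put $\lambda=\eta^2\varepsilon n/(8D)$. We prove the following by induction on $m$. If $\varphi\in\mathcal F$ is satisfiable and $\mu(\varphi)<m\lambda$, then a ready formula is reached from $\varphi$ within $m$ rounds with probability at least $(8D)^{-m}c^{-\mu(\varphi)}$.

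There is nothing to prove if $m=0$ or if $\varphi$ is ready. Otherwise, (S3) gives at least $\eta\varepsilon n$ candidates; rules without children cannot apply, since $\varphi$ is satisfiable. The thinning is successful with probability at least $1/(8D)$. Fix such an outcome.

By (S2), we can choose a child at each survivor in turn so that the formula stays satisfiable. Call the result $\varphi'$. The corresponding entries of the branching vectors sum to at least $\lambda$ and at most $\mu(\varphi)-\mu(\varphi')$. So the algorithm makes these choices with probability at least $c^{\mu(\varphi')-\mu(\varphi)}$, and the induction hypothesis for $m-1$ applies to $\varphi'$.

Finally, $\mu(\varphi_0)\le\alpha n<T\lambda$, and $g^*$ is the right stopping time with probability at least $1/(T+1)$. ∎

### 4.2 Lines 3 to 6 of the algorithm

We use short augmenting paths, as in the local matching algorithm of Nguyen and Onak [21].

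**Lemma 3.** *If $\varphi_{g^*}$ is ready, then with probability $\Omega(2^{-\varepsilon n})$ the output violates at most $\varepsilon n$ equations.*

*Proof.* Fix a model $y^*$ of $\varphi_{g^*}$. With probability at least $2^{-\varepsilon n}$, Line 3 agrees with $y^*$ on all heavy variables. Assume that it does. Every constraint other than an XSAT clause is then satisfied throughout Line 4.

Let $F$ be the set of variables on which the current assignment differs from $y^*$. They are all light. Call an occurrence of a variable of $F$ *rising* if flipping makes its literal true, and *falling* otherwise. In each clause, pair rising with falling occurrences as far as possible. Since $y^*$ is a model, the number of unpaired occurrences in a clause equals its defect. Flipping any of them moves the number of true entries towards 1.

Each variable of $F$ occurs at most twice, so the pairs divide $F$ into paths and cycles. A cycle has no unpaired occurrence, and a path has at most two. Flipping a path lowers the defect by the number of its unpaired occurrences.

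Suppose the defect exceeds $4Cn/L$. Then more than $2Cn/L$ paths have an unpaired occurrence. At most $Cn/L$ paths have more than $L$ variables, so there are at least $Cn/L$ candidates. Survivors meet disjoint sets of clauses. A successful thinning therefore lowers the defect by at least $Cn/(8LD')$.

The defect starts at no more than $Cn$ and never rises. With probability at least the constant $(8D')^{-8LD'}$, Line 4 thus ends with at most $4Cn/L$ violated constraints.

Now undo one round. A constraint outside the replaced balls keeps its truth value, because lifting preserves outer variables. Inside a ball, all constraints are satisfied unless the inserted formula had a violated constraint. So the number of violations grows by a factor of at most $C$.

At most $4C^{T+1}n/L\le\varepsilon n/9$ constraints of $\varphi_0$ are violated, and (E) completes the proof. ∎

### 4.3 The number of queries

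**Lemma 4.** *There is a query algorithm making $O(1)$ queries that, on every solvable system, violates at most $\varepsilon n$ equations with probability $\Omega(c^{-\alpha n}e^{-2\varepsilon n})$.*

*Proof.* Let $G$ be the graph on $[n]$ that joins variables sharing an equation. Give each variable of each $\varphi_g$ a *host* in $G$. The host of $x_v$ is $v$, and the host of $y_{e,z}$ is $\pi_1(e)$. A fresh variable inherits the host of the variable at which its rule was applied.

By induction on $g$, each node hosts boundedly many variables, and neighbours in $\varphi_g$ have hosts at bounded distance in $G$. Variables with a common host are distinguished by their histories, which have bounded length.

Give the nodes identifiers, used only to recognise nodes and to break ties. Assign each random choice in Lines 2 to 4 to the host of a variable it concerns. Every node is then responsible for boundedly many choices, of finitely many kinds. It can draw their outcomes in advance, as a table of bounded size.

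Each decision of SOLVE inspects a bounded ball of the current formula, and there are boundedly many rounds. Hence, given $g^*$, the output bit $x_v$ is determined by the equations, tables and identifiers within a constant distance $R$ of $v$ in $G$. The radius $R$ does not depend on the range of the identifiers. It suffices that nodes within distance $2R+2$ have distinct identifiers.

Draw the identifiers uniformly from $[J]$. They are distinct in this sense with probability at least $(1-O(1/J))^n$. This is at least $e^{-\varepsilon n}$ for a large constant $J$.

A query to $P_i$ sends one bit from every variable to the equation in which it is the $i$th variable. A query to $P_i^{\mathsf T}$ sends one bit back. So $O(1)$ queries collect the required information for all $v$ simultaneously. Lemmas 2 and 3 hold for any tie-breaking, and they give the stated probability. ∎

### 4.4 An upper bound on the success probability

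From now on, $k=3$ or $k$ is sufficiently large. We define when $\pi=(\pi_1,\dots,\pi_k)$ is *expanding*.

For $k=3$ we require
$$\|(P_1+P_2+P_3)w\|^2\le8.001\,\|w\|^2$$
for all real vectors $w$ with sum zero. By Bordenave and Collins [5], the norm of $P_1+P_2+P_3$ on this subspace tends to $2\sqrt2$ in probability.

For large $k$, put $\theta=(2\ln k)/k$ and $u=\lceil\theta n\rceil$. We require that every set of $u$ equations contains a variable from every set of $u$ variables. This fails with probability at most
$$\binom nu^2(1-\theta)^{ku}\le\Big(\frac e\theta\Big)^{2u}k^{-2u}=\Big(\frac e{2\ln k}\Big)^{2u}.$$
In both cases $\pi$ is expanding with probability $1-o(1)$.

**Theorem 1.** *There are constants $\gamma_3=0.98$ and, for large $k$, $\gamma_k=2^{-1+O(\log^2k/k)}$ with the following property. Let $0\le\delta<1/2$, and run an algorithm with at most $\frac12\log_2n$ queries on a random $k$-system. The probability that $\pi$ is expanding and the output violates at most $\delta n$ equations is at most*
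$$\gamma_k^{\,n}\,e^{H(\delta)n+o(n)} .$$

The number of queries is optimal up to a constant factor, since $k\lceil\log_2n\rceil$ queries reveal the whole system.

We first slow the algorithm down so that it learns gradually. We then show that at some intermediate stage, solutions resembling its eventual output are exponentially unlikely to exist.

**Balanced outputs.** Split $[n]$ into $K=100k$ *batches* of nearly equal size. Call a vector *balanced* if between 49% and 51% of its entries in each batch are ones.

Choose a uniform $z\in\mathbb F_2^n$, compute $Az$ with $k$ queries, run the algorithm on $b+Az$, and add $z$ to its answer. The event in Theorem 1 keeps its probability, and the output is now uniform and independent of that event. At the cost of a factor $1+o(1)$, we may therefore require the output to be balanced. By averaging, we may then assume that the algorithm is deterministic.

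**Probes.** In a *probe*, the algorithm specifies either a vector $w$ or one of its images $P_iw$. It learns $w$ and all of $P_1w,\dots,P_kw$.

Let the algorithm first probe the indicator vector $1_I$ of every batch $I$. Replace a query for $P_iw$ by probes of the $K$ coordinatewise products $w\cdot1_I$. Replace a query for $P_i^{\mathsf T}w$ by the $K$ probes whose images under $P_i$ are $w\cdot P_i1_I$. Finally, let the algorithm probe its output in the same way, batch by batch.

*Stage $j$* is the moment after $K+j$ probes. There are $O(\log n)$ stages. At a given stage, two variables are in the same *class* if all vectors probed so far agree on them. Three facts follow.

- There are at most $M=K2^{k+1}\sqrt n$ classes, since each probe after stage 0 is supported in a single batch.
- At stage 0 the classes are the batches. Each further probe changes classes in only one batch. At the last stage the output is constant on every class.
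- The *transcript*, consisting of $b$ and the results of the probes, determines the classes and the class of every $\pi_i(e)$. Any permutations that respect this information give the same transcript. Conditional on the transcript, the $\pi_i$ are therefore independent and uniform among such permutations.

For a vector $x$ and a stage, let $q_v$ be the distribution of the bits of $x$ on the class of $v$. Put $a_v=\min\{q_v(0),q_v(1)\}$ and $\sigma=1-1/k$, and define
$$U(a)=(1-a)^\sigma+a^\sigma,\qquad V(a)=(1-a)^\sigma-a^\sigma,$$
$$S_e=\frac12\Big(\prod_{i=1}^kU(a_{\pi_i(e)})+\prod_{i=1}^kV(a_{\pi_i(e)})\Big),\qquad W=\prod_{e=1}^nS_e .$$
Thus $S_e$ is the larger of the two sums
$$\sum_{z_1+\dots+z_k=\beta}\ \prod_{i=1}^kq_{\pi_i(e)}(z_i)^\sigma\qquad(\beta\in\mathbb F_2).\tag{1}$$
The *profile* of $x$ lists its number of ones in each class. The transcript and the profile determine $W$.

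**Lemma 5.** *Fix a transcript, a profile and a vector $d\in\mathbb F_2^n$, and suppose there are $m$ classes. The conditional expected number of vectors $x$ with this profile and with $Ax=b+d$ is at most $(n+1)^{(k-1)m}W$.*

*Proof.* Let $N$ be the number of vectors with the given profile, and let $\Lambda=\sum_vH(a_v)$. The standard estimate for binomial coefficients gives $N\ge e^\Lambda/(n+1)^m$.

Fix one of these vectors $x$. For each $i$, the vector $P_ix$ is uniform on a set of $N$ vectors: those with the prescribed number of ones among the positions that $\pi_i$ maps to each class. This set does not depend on $x$, and the $k$ vectors $P_ix$ are independent.

Let $Z$ count the tuples $(z^1,\dots,z^k)$ from these sets whose sum is $b+d$. The expectation in the lemma is $N\cdot Z/N^k$, which is at most $(n+1)^{(k-1)m}Ze^{-(k-1)\Lambda}$.

Every tuple counted by $Z$ satisfies
$$\prod_{e,i}q_{\pi_i(e)}(z^i_e)^\sigma=e^{-k\sigma\Lambda}=e^{-(k-1)\Lambda}.$$
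Sum the left side over all tuples with sum $b+d$, whatever their numbers of ones. This sum factors into one term of the form (1) for each equation. Hence $Ze^{-(k-1)\Lambda}\le W$. ∎

For $k=3$ we need an elementary inequality.

**Lemma 6.** *Let $k=3$, $0\le a\le1/2$ and $s=V(a)^{3/2}$. Then*
$$\frac{U(a)^3+V(a)^3}2+\frac{s(1-s)}{12}\le1.0006 .$$

*Proof.* Put $t=(a/(1-a))^{1/3}\in[0,1]$. Direct substitution gives
$$\frac{U^3+V^3}2=\frac{1+3t^4}{(1+t^3)^2}=1-\frac{t^3(1-t)^2(2+t)}{(1+t^3)^2},\qquad s=\frac{(1-t^2)^{3/2}}{1+t^3}.$$
Bernoulli's inequality gives $1-s\le t^2(\frac32+t)/(1+t^3)$. Write $w=t\sqrt{1-t}$ and $f=(1+t)^{3/2}(\frac32+t)/12$. The left side of the lemma exceeds 1 by at most
$$\frac{\sqrt{1-t}}{(1+t^3)^2}\,\big(fw^2-(2+t)w^3\big).$$
For every $w\ge0$, the bracket is at most $4f^3/(27(2+t)^2)$. The excess is therefore at most
$$\frac1{11664}\Big(\frac{1+t}{1-t+t^2}\Big)^2\Big(\frac{3/2+t}{2+t}\Big)^2\cdot\big(\tfrac32+t\big)\sqrt{1-t^2}.$$
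The first squared fraction has base at most $11/5$, because $11t^2-16t+6>0$. The second has base at most $5/6$. The final product is at most $\frac32+\frac12=2$. So the excess is at most $121/209952<0.0006$. ∎

**Lemma 7.** *The constants $\gamma_k$ can be chosen so that the following holds for large $n$. If $\pi$ is expanding and the output $x$ is balanced, then $W\le\gamma_k^{\,n}$ for $x$ at some stage.*

*Proof.* Bars denote averages over all variables. At stage 0 every $a_v$ is at least $0.49$, and at the last stage every $a_v$ is 0. Each step changes at most $2n/K$ of these values.

**Case 1: $k=3$.** Put $s_v=V(a_v)^{3/2}\in[0,1]$. The average $\bar s$ moves from below $0.01$ to 1 in steps of less than $0.02$. Choose a stage with $|\bar s-\frac12|\le0.02$.

Index the three entries of an equation by $1,2,3$. The inequality of arithmetic and geometric means gives
$$S_e\le\frac{U_1^3+U_2^3+U_3^3}6+\frac{s_1s_2+s_1s_3+s_2s_3}6 .$$
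Let $\operatorname{Var}s=\overline{s^2}-\bar s^2$. Since $\pi$ is expanding,
$$\frac1n\sum_e(s_1+s_2+s_3)^2\le9\bar s^2+8.001\operatorname{Var}s=9\,\overline{s^2}-0.999\operatorname{Var}s .$$
So the average of $s_1s_2+s_1s_3+s_2s_3$ over the equations is at most $3\overline{s^2}-\frac{0.999}2\operatorname{Var}s$.

Now use $s^2=V^3$, the identity $\operatorname{Var}s=\bar s(1-\bar s)-\overline{s(1-s)}$, and Lemma 6:
$$\frac1n\sum_eS_e\le\frac{\overline{U^3}+\overline{V^3}}2-\frac{0.999}{12}\operatorname{Var}s\le1.0006-\frac{0.999}{12}\cdot0.2496<0.98 .$$
A product is at most the $n$th power of the mean of its $n$ factors, so $W\le0.98^n$.

**Case 2: $k$ large.** The average $\bar a$ changes by at most $1/K\le\theta$ in each step. Choose a stage with $\theta\le\bar a\le2\theta$. Since $\sigma\le1$, we have $V(a)/U(a)\le1-2a$. Hence
$$\ln W\le-n\ln2+k\sum_v\ln U(a_v)+\sum_e\prod_i(1-2a_{\pi_i(e)}).$$
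The function $U$ is concave and $\bar a\ge1/k$. So the middle term is at most
$$kn\,(U(\bar a)-1)\le kn\,\bar a\,(k^{1/k}-\sigma)=O(n\log^2k/k).$$

For the last term, form a random set $Y$ by including each $v$ independently with probability $2a_v$. The product belonging to $e$ is at most the probability that $e$ has no variable in $Y$. The expected size of $Y$ is at least $2\theta n$, so $|Y|\ge u$ with probability $1-o(1)$. In that event, expansion leaves fewer than $u$ equations without a variable in $Y$. The last term is thus at most $\theta n+o(n)$.

Altogether, $\ln W\le-n\ln2+O(n\log^2k/k)$. ∎

*Proof of Theorem 1.* Suppose that $\pi$ is expanding and that the output is balanced and violates at most $\delta n$ equations. By Lemma 7, there are a stage, a vector $d$ of weight at most $\delta n$, and a solution of $Ax=b+d$ whose profile at that stage has $W\le\gamma_k^{\,n}$.

There are $O(\log n)$ stages and at most $e^{H(\delta)n}$ vectors $d$. For each transcript there are at most $(n+1)^M$ profiles. By Lemma 5 and Markov's inequality, the probability that such a solution exists is at most
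$$O(\log n)\,e^{H(\delta)n}\,(n+1)^{kM}\,\gamma_k^{\,n}.$$
Since $M=O(\sqrt n)$, the theorem follows. ∎

It remains to check that solvable systems are not rare.

**Lemma 8.** *With probability at least $n^{-O(1)}$, a random $k$-system is solvable and $\pi$ is expanding.*

*Proof.* Each summand of (1) is the geometric mean of the $k$ products $\prod_{i\ne j}q_{\pi_i(e)}(z_i)$. Each of these products sums to 1 over the vectors $z$ of a given parity. The inequality of means gives $S_e\le1$.

Apply Lemma 5 before any probe, with one class and $d=b$. Summing over the $n+1$ profiles gives $\mathbb E|\ker A|\le(n+1)^k$. So with probability $1-o(1)$, $\pi$ is expanding and $|\ker A|\le(n+1)^{k+1}$. Given $\pi$, the system is solvable with probability $1/|\ker A|$. ∎

### 4.5 The lower bounds

Take a bounded scheme with base $c$ for one of the encodings, and run the algorithm of Lemma 4 on a random $k$-system. Lemmas 4 and 8 bound its success probability from below, and Theorem 1 bounds it from above:
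$$n^{-O(1)}\,c^{-\alpha n}e^{-2\varepsilon n}\le\gamma_k^{\,n}\,e^{H(\varepsilon)n+o(n)} .$$
Take $n$th roots, let $n\to\infty$, and then let $\varepsilon\to0$. We obtain
$$c\ge\gamma_k^{-1/\alpha}.$$
The radius, the degree bound and the measure do not appear in this inequality. The XSAT encoding and Lemma 1 now give our main result.

**Theorem 2.** *Every bounded or tame scheme for XSAT has base at least $(50/49)^{1/4}>1.005$. This holds even if its only inputs are the 4-regular formulas.*

The CNF encoding gives the corresponding result for satisfiability.

**Theorem 3.** *Consider the $k$-CNF formulas in which each variable occurs at most $k2^{k-1}$ times. Every bounded scheme for them has base at least $50/49$ if $k=3$, and at least $2^{1-O(\log^2k/k)}$ as $k\to\infty$.*

Branching on single variables is a bounded scheme with base 2. So the infimum of the bases in Theorem 3 tends to exactly 2.

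Our last application uses the model of Balliu et al. [3]. The nodes of a graph, not necessarily connected, have distinct identifiers and know the number of nodes. An oracle that sees the whole instance gives advice to each node. A deterministic distributed algorithm must then find a solution whenever one exists, in a number of rounds that depends only on the maximum degree.

**Theorem 4.** *In this model:*

*(a) For every integer $\beta\ge1$, some locally checkable labelling problem with inputs, on graphs of bounded degree, cannot be solved with $\beta$ advice bits per node.*

*(b) There are constants $\Delta$ and $\rho>0$ such that 3-colourable graphs of maximum degree at most $\Delta$ cannot be 3-coloured from one advice bit per node if at most a fraction $\rho$ of these bits are ones.*

*Proof.* From a 3-system we build a graph $\Gamma$ with $n_0$ nodes.

For (a), let $35\beta$ divide $n$. Each node holds a block of $35\beta$ consecutive variables and the equations with the same indices. Join two nodes if an equation of one uses a variable of the other. The input labels describe the equations. The task is to output values of the variables that satisfy all equations, which is locally checkable. The total advice has $n/35$ bits.

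For (b), apply the textbook reduction from 3-SAT to 3-colouring to the CNF encoding. Instead of one global palette triangle, give each variable and each equation its own. For each incidence, force corresponding nodes of the two palettes to have equal colours, by joining both to the ends of a new edge. Here $n_0=C_0n$ for an absolute constant $C_0$.

In both cases $\Gamma$ has bounded degree, it has a solution if the system does, and any solution decodes locally to a solution of the system. A round of bounded-length messages in $\Gamma$ costs $O(1)$ queries.

Suppose the distributed algorithm exists. We remove its dependence on large identifiers by the Ramsey argument of [3, 20]. Let $N$ be a sufficiently large multiple of $n_0$. By repeated use of Ramsey's theorem, at least half of $[N]$ is covered by disjoint sets of size $n_0$, on each of which the algorithm for $N$ nodes depends only on the relative order of the identifiers.

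Take $N/n_0$ disjoint copies of a solvable $\Gamma$. Use each of these sets as the identifiers of one copy, in any prescribed order of the nodes. In case (b), the advice in one of these copies has at most $2\rho n_0$ ones. So for every ordering of its nodes, $\Gamma$ is solved by some order-invariant table with suitable advice. The number of possible tables is a constant.

A query algorithm can now order the nodes by locally distinct random identifiers as in Lemma 4, guess the table and the advice, and simulate the rounds. For every $\varepsilon>0$, it solves each solvable system with $O(1)$ queries and with probability
$$\Omega\big(e^{-\varepsilon n}\,2^{-n/35}\big)\ \text{ in case (a)},\qquad\Omega\big(e^{-\varepsilon n}\,e^{-H(2\rho)C_0n}\big)\ \text{ in case (b)}.$$
Since $2^{-1/35}>0.98$, this contradicts Theorem 1 and Lemma 8 for small $\varepsilon$ and $\rho$. ∎

To summarise, no bounded or tame scheme brings the base for XSAT below $1.005$, whatever its rules and measure. The result concerns the bound that the branching vectors certify. It does not cover analyses that guarantee only one applicable position in the whole formula, or whose branching vectors depend on a global phase. Nor does it cover global steps such as separators, dynamic programming or Gaussian elimination, the last of which solves the linear systems behind our hard instances. We leave open where the best base of a scheme for XSAT lies between $1.005$ and the $1.1674$ of [17].
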